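\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\haf}{haf}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathcal R}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Counting Wick Pairings Gives the Fourth Moment of Gaussian Gram
Hafnians and the $n^2/\log n$ Threshold for Weak Anticoncentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the independent Gaussian model of Gaussian boson sampling, weak
anticoncentration is a statement about the second and fourth absolute moments
of $\haf(X^{\mathsf T}X)$, where $X\in\C^{k\times2n}$ has independent standard
circular Gaussian entries. Zhao and Shou \emph{et al.} found the fourth moment
in closed form through a rank two eigenvalue calculation. We give a simpler
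proof, valid for all $k,n\ge1$ without case distinctions. Two real auxiliary
fields are merged into one complex field. A single term of a binomial
expansion then survives, and counting its Wick pairings gives the formula. No
diagonalization, generating function, summation identity, or beta distribution
is needed. We also bound the resulting sum above and below by values of
$e^yI_0(y)$. This one estimate yields both the Bessel crossover at
$k\asymp n^2$ and the threshold $k\asymp n^2/\log n$ for an inverse polynomial
moment ratio. We make no claim about finite Haar interferometers or small ball
probabilities.
\end{abstract}

Hardness arguments for approximate boson sampling need output probabilities
that are not too often far below their mean \cite{AA}. By the Paley--Zygmund
inequality, a weak form of this property follows from a comparison of their
first two moments. For Gaussian boson sampling \cite{Hamilton} with $k$ equally
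squeezed inputs and $2n$ photons detected in distinct modes, the usual
Gaussian model takes the probability to be proportional to
$|\haf(X^{\mathsf T}X)|^2$. The comparison thus calls for the fourth moment of
a hafnian with dependent entries.

Ehrenberg \emph{et al.} computed the second moment of this hafnian and found a
recursion for the fourth \cite{EhrenbergPRL,EhrenbergPRA}. Zhao \cite{Zhao}
obtained a closed form, and deduced the Bessel crossover and the threshold.
Shou \emph{et al.} \cite[Theorem 2.1]{Shou} also proved the closed form and
the threshold. Both proofs first reduce the fourth moment to an integral over
four real Gaussian vectors. We keep that short reduction, which we reprove,
and replace the two steps where the remaining work lies: the evaluation of the
integral and the analysis of the sum.

Let $x_1,\ldots,x_{2n}\in\C^k$ be the columns of $X$. Its entries are
independent circular complex Gaussians with $\E|X_{a\ell}|^2=1$. The hafnian
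of a symmetric matrix is the sum, over perfect matchings of its indices, of
the product of the matched entries. In the notation of Ref.~\cite{Zhao}, put
\begin{equation}
 H_{k,n}=\haf(X^{\mathsf T}X),\qquad
 M_1=\E|H_{k,n}|^2,\qquad M_2=\E|H_{k,n}|^4,\qquad
 \R_{k,n}=\frac{M_1^2}{M_2}.
\end{equation}
Weak anticoncentration holds along a sequence of positive integers $k_n$ when
$\R_{k_n,n}\ge Cn^{-d}$ for some constants $C,d>0$ and all large $n$.
Logarithms are natural, and $(a)_j=a(a+1)\cdots(a+j-1)$.

\medskip
\textit{Exact moment theorem} \cite{Zhao,Shou}.
Set
\begin{equation}
 P_{k,n}=\prod_{q=0}^{n-1}(k+2q),\qquad
 F_{k,n}=\sum_{j=0}^n\binom nj^2\frac{(1/2)_j}{(k/2)_j},\qquad
 C_n=4^{-n}\binom{2n}n.
 \label{eq:defs}
\end{equation}
For all integers $k,n\ge1$,
\begin{equation}
 M_1=(2n-1)!!\,P_{k,n},\qquad
 M_2=(2n)!\,P_{k,n}^2\,F_{k,n},\qquad
 \R_{k,n}=\frac{C_n}{F_{k,n}}.
 \label{eq:main}
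\end{equation}
Since $(-n)_j=(-1)^jj!\binom nj$, the sum $F_{k,n}$ agrees term by term with
${}_3F_2(-n,-n,1/2;1,k/2;1)$.

\medskip
\textit{Proof mechanism.}
Write $u\cdot v=u^{\mathsf T}v$, with no conjugation. The known reduction is
\begin{equation}
 M_2=\E W^{2n},\qquad
 W=(g\cdot h)(g'\cdot h')+(g\cdot h')(g'\cdot h),
 \label{eq:W}
\end{equation}
where $g,g',h,h'$ are independent standard Gaussian vectors in $\mathbb R^k$.
The earlier proofs fix two of the vectors and regard $W$ as a bilinear form in
the other two. Its two relevant eigenvalues are proportional to $r\pm1$, where
$r$ is the cosine of the angle between the fixed vectors. The moment then
appears in powers of $1+r$ and $1-r$, and one still has to establish
\[
 \sum_{j=0}^nC_jC_{n-j}(1+r)^{2j}(1-r)^{2n-2j}
 =\sum_{j=0}^n\binom nj^2r^{2j}.
\]
In Ref.~\cite{Zhao} this step is implicit in the passage from Eq.~(S14) to
Eq.~(S15). In Ref.~\cite{Shou} it is done by writing a determinantal moment
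generating function as an integral over a circle and extracting a coefficient.

We avoid both the eigenvalues and this identity by observing that $W$ is the
imaginary part of a single product:
\begin{equation}
 W=2\operatorname{Im}(\xi\eta),\qquad
 \xi=h\cdot z,\quad \eta=h'\cdot z,\quad z=\frac{g+\ii g'}{\sqrt2}.
 \label{eq:key}
\end{equation}
Because $z$ is circular, $\E W^{2n}=\binom{2n}n\E|\xi\eta|^{2n}$. The
coefficient $\binom nj^2$ now counts the ways of choosing $j$ copies of
$\bar\eta$ and $n-j$ copies of $\bar\xi$ as Wick partners for the $n$ copies
of $\xi$. Appendix A contains the whole proof.

\medskip
\textit{Two scales from one estimate.}
Let $B(y)=e^yI_0(y)$, with $I_0$ the modified Bessel function. Appendix B
shows that for all $k,n\ge1$,
\begin{equation}
 1\le B\!\left(\frac{n(n-1)}{k+5n}\right)\le F_{k,n}
 \le B\!\left(\frac{n^2}k\right)\le e^{2n^2/k}.
 \label{eq:squeeze}
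\end{equation}
The upper bounds are Zhao's. The lower Bessel bound takes the place of two
separate arguments: dominated convergence at the quadratic scale \cite{Zhao},
and the selection of one large summand below the threshold \cite{Zhao,Shou}.
For any sequence of positive integers $k_n$, it gives
\begin{equation}
 \text{weak anticoncentration along }k_n
 \quad\Longleftrightarrow\quad k_n=\Omega(n^2/\log n).
 \label{eq:threshold}
\end{equation}
In particular the property fails if $k_n=o(n^2/\log n)$. The two Bessel bounds
are asymptotically equal well before the quadratic scale:
\begin{equation}
 \frac{k_n}{n^{3/2}}\to\infty
 \quad\Longrightarrow\quad
 F_{k_n,n}\sim B(n^2/k_n),\qquad
 \R_{k_n,n}\sim\frac1{\sqrt{\pi n}\,B(n^2/k_n)}.
 \label{eq:asymptotic}
\end{equation}
If $k_n/n^2\to c>0$, this is the crossover
$F_{k_n,n}\to e^{1/c}I_0(1/c)$ and
$\R_{k_n,n}\sqrt{\pi n}\to[e^{1/c}I_0(1/c)]^{-1}$. If $k_n/n^2\to\infty$, both
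limits equal one. At the threshold scale we obtain
\begin{equation}
 \frac{k_n\log n}{n^2}\to\beta\in(0,\infty)
 \quad\Longrightarrow\quad
 \R_{k_n,n}=n^{-1/2-2/\beta+o(1)},
 \label{eq:window}
\end{equation}
which sharpens the eventual lower bound $[2n^{\lceil4/\beta\rceil+1}]^{-1}$ of
Ref.~\cite{Zhao}.

The exact formula therefore rests only on Wick's rule and the polar
decomposition of a Gaussian vector, and its asymptotic consequences follow
from one termwise comparison. The argument is specific to the fourth moment,
since Eq.~\eqref{eq:key} uses the form of a $2\times2$ permanent. It also uses
the independence of the columns of $X$, so it does not cover submatrices of a
Haar unitary.

\section*{Acknowledgments}
The reduction \eqref{eq:W} and the separation of lengths from directions come
from Refs.~\cite{Zhao,Shou}. The conditional formula \eqref{eq:count} below is
Eq.~(10) of Ref.~\cite{Zhao}. Combining two real Gaussian vectors into a
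complex one is a standard device, and joint moments of circular Gaussians are
well known \cite{Reed,FPR}. The contributions of this note are the derivation
of Eq.~\eqref{eq:count} from Eq.~\eqref{eq:key}, and the lower Bessel bound in
Eq.~\eqref{eq:squeeze} with its consequences.

\section*{End Matter}

\paragraph{Appendix A: Proof of the exact moment theorem.}
Wick's rule \cite{Isserlis} says that the expectation of a product of centered
jointly Gaussian variables $Y_a$ is the sum, over perfect matchings of the
factors, of $\prod_{\{a,b\}}\E Y_aY_b$. By multilinearity it holds for complex
valued variables too. If $z$ is a standard circular Gaussian vector in $\C^k$
and $u,v\in\mathbb R^k$, then
\begin{equation}
 \E(u\cdot z)(v\cdot\bar z)=u\cdot v,\qquad
 \E(u\cdot z)(v\cdot z)=\E(u\cdot\bar z)(v\cdot\bar z)=0.
 \label{eq:pair}
\end{equation}
So a matching contributes only if each of its pairs joins an unconjugated
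factor to a conjugated one.

\emph{Reduction.}
For fixed $X$, Wick's rule gives
$H_{k,n}=\E_g\prod_{\ell=1}^{2n}g\cdot x_\ell$. Use an independent real field
for each copy of $H_{k,n}$ or $\overline{H_{k,n}}$, and average over the $2n$
independent columns first. Fubini's theorem applies, as the integrands are
polynomials in Gaussian variables. With $x$ denoting one column,
Eq.~\eqref{eq:pair} gives
\begin{align*}
 M_1&=\E\bigl[\E_x(h\cdot x)(h'\cdot\bar x)\bigr]^{2n}=\E(h\cdot h')^{2n},\\
 M_2&=\E\bigl[\E_x(g\cdot x)(g'\cdot x)(h\cdot\bar x)(h'\cdot\bar x)\bigr]^{2n}
     =\E W^{2n}.
\end{align*}

\emph{Pairing count.}
Fix nonzero $h,h'$ and put $r=h\cdot h'/(\|h\|\|h'\|)$. The vector $z$ of
Eq.~\eqref{eq:key} is standard circular, and
$2\xi\eta=(g\cdot h+\ii\,g'\cdot h)(g\cdot h'+\ii\,g'\cdot h')$ has imaginary
part $W$. Hence $W^{2n}=(-1)^n(\xi\eta-\bar\xi\bar\eta)^{2n}$. In the binomial
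expansion, only the middle term has as many conjugated as unconjugated
factors, so
\[
 \E_zW^{2n}=\binom{2n}n\,\E_z\bigl[\xi^n\eta^n\bar\xi^n\bar\eta^n\bigr].
\]
Sort the pairings on the right by the number $j$ of pairs $\xi\bar\eta$. The
set of partners of the $\xi$'s consists of $j$ copies of $\bar\eta$ and $n-j$
copies of $\bar\xi$, and can be chosen in $\binom nj^2$ ways. The $\xi$'s can
be matched to this set in $n!$ ways, and the $\eta$'s to the remaining
conjugated factors in $n!$ ways. Such a pairing has $j$ pairs of each type
$\xi\bar\eta$, $\eta\bar\xi$ and $n-j$ of each type $\xi\bar\xi$,
$\eta\bar\eta$. By Eq.~\eqref{eq:pair}, its weight is
$(h\cdot h')^{2j}(\|h\|\|h'\|)^{2n-2j}$. As $\binom{2n}n(n!)^2=(2n)!$, we get
\begin{equation}
 \E_zW^{2n}=(2n)!\,\|h\|^{2n}\|h'\|^{2n}\sum_{j=0}^n\binom nj^2r^{2j}.
 \label{eq:count}
\end{equation}

\emph{Final average.}
The length of a standard Gaussian vector is independent of its direction
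(a sign, if $k=1$), so $\|h\|$, $\|h'\|$ and $r$ are independent. The chi
squared moments are $\E\|h\|^{2j}=P_{k,j}$. Given $h$, the variable
$h\cdot h'$ is centered normal with variance $\|h\|^2$. Thus, for every
$j\ge0$, with $(-1)!!=1$,
\[
 P_{k,j}^2\,\E r^{2j}=\E(h\cdot h')^{2j}=(2j-1)!!\,P_{k,j}.
\]
At $j=n$, the second equality is the formula for $M_1$. Comparing the outer
terms gives $\E r^{2j}=(2j-1)!!/P_{k,j}=(1/2)_j/(k/2)_j$, so the expectation
of Eq.~\eqref{eq:count} is $M_2=(2n)!\,P_{k,n}^2F_{k,n}$. Finally
$[(2n-1)!!]^2/(2n)!=C_n$, which completes the proof of Eq.~\eqref{eq:main}.
\hfill$\square$

\paragraph{Appendix B: Bessel bounds and their consequences.}
Let $\theta$ be uniform on $[0,2\pi]$ and put $A=1+\cos\theta\in[0,2]$. The
standard integral $I_0(y)=\E e^{y\cos\theta}$ \cite{DLMF} reads
$B(y)=\E e^{yA}$. Jensen's inequality and $A\le2$ give
\begin{equation}
 e^y\le B(y)\le e^{2y}\qquad(y\ge0).
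 \label{eq:B}
\end{equation}
Expanding powers of $A=\frac12(e^{\ii\theta/2}+e^{-\ii\theta/2})^2$ shows that
$\E A^j=2^{-j}\binom{2j}j=(2j-1)!!/j!$. The definition \eqref{eq:defs} can
therefore be written as
\begin{equation}
 F_{k,n}=\E\sum_{j=0}^n\frac{A^j}{j!}\prod_{q=0}^{j-1}\frac{(n-q)^2}{k+2q}.
 \label{eq:FA}
\end{equation}

\emph{Proof of Eq.~\eqref{eq:squeeze}.}
Write $y_+=n^2/k$ and $y_-=n(n-1)/(k+5n)$. Each factor of the product in
Eq.~\eqref{eq:FA} is at most $y_+$, so $F_{k,n}\le B(y_+)$. For the other
direction let $m=\lfloor n/2\rfloor$. If $0\le q<m$, then
$(n-q)^2\ge n(n-2q)\ge2n(m-q)$ and $k+2q\le k+n$. Keep the terms with $j\le m$
and apply the binomial theorem:
\[
 F_{k,n}\ge\E\left(1+\frac{2nA}{k+n}\right)^{m}
 \ge\E\exp\left(\frac{2mnA}{k+n+2nA}\right)\ge B(y_-).
\]
The second step uses $\log(1+t)\ge t/(1+t)$ for $t\ge0$, and the third uses
$2m\ge n-1$ and $A\le2$. The outer inequalities of Eq.~\eqref{eq:squeeze} come
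from Eq.~\eqref{eq:B}.

\emph{Proof of Eq.~\eqref{eq:threshold}.}
Take $k=k_n$ from now on. By Stirling's formula $C_n\sim(\pi n)^{-1/2}$, so
weak anticoncentration is equivalent to $\log F_{k,n}=O(\log n)$.
Equations~\eqref{eq:squeeze} and \eqref{eq:B} give
$y_-\le\log F_{k,n}\le2y_+$. The upper bound shows that
$k=\Omega(n^2/\log n)$ is sufficient. The lower bound shows that
$k+5n=\Omega(n^2/\log n)$ is necessary. These are the same condition, because
$5n=o(n^2/\log n)$.

\emph{Proof of Eqs.~\eqref{eq:asymptotic} and \eqref{eq:window}.}
Since $A\le2$, we have $B(y_+)\le e^{2(y_+-y_-)}B(y_-)$. If
$k/n^{3/2}\to\infty$, then
\[
 0\le y_+-y_-=\frac{5n^3+nk}{k(k+5n)}\le\frac{5n^3}{k^2}+\frac nk\to0.
\]
Equation~\eqref{eq:squeeze} now gives $F_{k,n}\sim B(y_+)$, and
Eq.~\eqref{eq:asymptotic} follows. As $y\to\infty$, the quantity
$y^{-1}\log\E e^{yA}$ tends to the essential supremum of $A$, which is $2$.
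If $k\log n/n^2\to\beta\in(0,\infty)$, then $y_+\sim\beta^{-1}\log n$, so
$B(y_+)=n^{2/\beta+o(1)}$. Inserting this in Eq.~\eqref{eq:asymptotic} proves
Eq.~\eqref{eq:window}.
\hfill$\square$

\end{document}
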